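# The exact worst-case level of the chi-squared test of rank, and its repair by variation of eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $p\times q$ matrix, $p\ge q$, is observed with Gaussian noise whose covariance is known and positive definite. The minimum distance test of "rank at most $r$" is usually referred to $\chi^2_{(p-r)(q-r)}$. For all $1\le r<q$ we find its exact worst-case null distribution over means and covariances. With $\nu=p(q-r)$, it is the equal mixture of $\chi^2_{\nu-1}$ and $\chi^2_\nu$, except when $r\in\{1,q-1\}$ and $q$ is at most the Radon–Hurwitz number of $p$, in which case it is $\chi^2_\nu$. We also solve the symmetric case. We then give a critical value, based on the variation of the fitted eigenvectors, that controls the level for every null mean and every positive definite covariance. It tends to the usual value as that variation vanishes. In fixed dimension, the level guarantee extends asymptotically and uniformly to estimators that are uniformly asymptotically normal and have a ratio-consistent covariance estimate.

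## 1 Introduction of the problem

**The problem.** Order determination asks for the rank $d$ of a matrix $M$ that is seen only through an estimate $\hat M$. Three settings illustrate it.

- **Canonical correlation analysis.** Here $M$ is a cross-covariance matrix, and $d$ counts the nonzero canonical correlations.

- **Sufficient dimension reduction.** Here $M$ may be a rectangular matrix of slice means or a symmetric average Hessian, and $d$ counts the predictors that the method recovers.

- **Reduced-rank and instrumental variable regression.** Here $M$ is a matrix of regression coefficients. Testing one structural coefficient, with the others unrestricted, amounts to testing that such a matrix has deficient column rank.

Luo & Li (2016) formulate the common problem through the assumption that $\sqrt n(\hat M-M)$ is asymptotically $N(0,\Lambda)$, with no structure imposed on $\Lambda$. In their simulations the sequential tests often missed the nominal level badly. Their own estimator, the ladle, supplements eigenvalues with the variation of eigenvectors, but it does not control an error probability. Two questions follow. How wrong can a sequential test be in this general problem? Can the variation of eigenvectors make it right?

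We first work in the limit experiment
$$Y=M+Z,\qquad Z\sim N(0,\Lambda),\tag{1}$$
in which $\sqrt n$ has been absorbed into $M$. The matrices belong to a space $\mathcal M$. This is either all real $p\times q$ matrices with $p\ge q$, or all real symmetric $p\times p$ matrices, in which case $q=p$. The covariance $\Lambda$ is a known positive definite operator on $\mathcal M$. Unless stated otherwise, lengths and orthogonality refer to
$$\langle A,B\rangle=\operatorname{tr}\{A^{\mathsf T}\Lambda^{-1}(B)\},\qquad |A|^2=\langle A,A\rangle .$$

Let $\mathcal R_r$ be the set of matrices in $\mathcal M$ of rank at most $r$. The likelihood ratio statistic for the hypothesis $M\in\mathcal R_r$ is the squared distance
$$T_r=\min_{A\in\mathcal R_r}|Y-A|^2 .$$
A sequential estimator of $d$ is the first $r=0,1,\ldots,q-1$ that is not rejected, or $q$ if all are rejected.

Put $s=q-r$. Two numbers of degrees of freedom will be used.

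| Case | $\nu_0$ | $\nu=\nu_0+rs$ |
|---|---|---|
| Rectangular | $(p-r)s$ | $ps$ |
| Symmetric | $s(s+1)/2$ | $s(s+1)/2+rs$ |

Sections 2 and 3 review earlier work. Section 4 answers the first question for $T_r$, and Section 5 answers the second. Section 6 returns to $\hat M$, and Section 7 contains the proofs.

## 2 Previous solutions I: chi-squared critical values

- **Minimum distance tests.** The statistic $T_r$ was studied by Cragg & Donald (1997), and in dimension reduction by Cook & Ni (2005). For a fixed matrix of rank exactly $r$, its large-sample law is $\chi^2_{\nu_0}$. We call the test based on this law the *chi-squared test*. Bura & Yang (2011) give related tests based on singular values.

- **Kronecker covariance.** In the rectangular case, suppose that $\Lambda$ is the product of a row covariance and a column covariance. Then $T_r$ is a sum of trailing eigenvalues, and $\chi^2_{\nu_0}$ is a stochastic upper bound under the null. See Schott (1984) and, for $r=q-1$, Guggenberger, Kleibergen, Mavroeidis & Chen (2012). Guggenberger, Kleibergen & Mavroeidis (2019) gain power by letting the critical value depend on a leading eigenvalue. Their 2024 paper treats approximately Kronecker covariances and switches to a different test otherwise.

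- **Pros and cons.** These tests need no tuning, but their justification is limited. For $r=q-1$, Lee (2015) gave counterexamples to the $\chi^2_{\nu_0}$ bound without Kronecker structure. Chen & Fang (2019) showed that standard rank tests can over-reject when the rank is below $r$, and proposed bootstrap tests with pointwise asymptotic validity. To our knowledge, the worst-case level for general $(p,q,r)$ has not been determined.

## 3 Previous solutions II: projection, curvature and eigenvectors

- **Projection.** If an $s$-dimensional subspace of the null space of $M$ were known, an exact $\chi^2_\nu$ test would be available. Minimizing over this subspace shows that $T_r$ is stochastically at most $\chi^2_\nu$. Dufour & Taamouti (2005) develop this principle for instrumental variables.

- **Adaptive critical values.** Andrews & Mikusheva (2016) bound minimum distance statistics using the maximal curvature of the null set, globally or over a ball. D. W. K. Andrews (2017) gives two-step tests that are asymptotically valid under heteroskedasticity and efficient under strong identification.

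- **Variation of eigenvectors.** Ye & Weiss (2003) judge an estimated eigenspace by how far it moves under resampling. Luo & Li (2016) combine this information with the scree plot.

- **Pros and cons.** Projection is always valid, but it wastes $rs$ degrees of freedom in regular problems. The adaptive methods recover them, at the cost of an optimization over a region or a first-step confidence set. The resampling methods give point estimates rather than tests.

## 4 The worst case of the chi-squared test

Write $p=2^{4a+b}m$ with $m$ odd and $0\le b\le3$. The Radon–Hurwitz number is $\rho(p)=8a+2^b$. Call the testing problem *exceptional* in the following cases:

- the rectangular case with $r\in\{1,q-1\}$ and $q\le\rho(p)$;
- the symmetric case with $r=1$.

Let $Q_k(c)=\operatorname{pr}(\chi^2_k>c)$ and $\bar Q_\nu=(Q_{\nu-1}+Q_\nu)/2$.

**Theorem 1.** *In model (1), for $1\le r<q$ and every $c>0$,*
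$$\sup_{M\in\mathcal R_r,\ \Lambda>0}\operatorname{pr}(T_r>c)=
\begin{cases}Q_\nu(c),&\text{if the problem is exceptional},\\ \bar Q_\nu(c),&\text{otherwise}.\end{cases}\tag{2}$$
*Moreover, in either case there are a matrix $M$ of rank exactly $r$ and a sequence of positive definite covariances along which*
$$T_{r-1}\to\infty\ \text{in probability},\qquad \liminf\operatorname{pr}(T_r>c)\ge\bar Q_\nu(c).\tag{3}$$
*In the symmetric case this $M$ is positive semi-definite.*

The chi-squared test subtracts $rs$ degrees of freedom from $\nu$ for the estimated null vectors. By Theorem 1, a constant critical value that is valid for all $\Lambda$ can subtract only half of one degree of freedom, in the sense of the mixture $\bar Q_\nu$. In the exceptional cases it can subtract nothing.

The table evaluates (2) for the nominal 5% chi-squared test in the rectangular case.

| $(p,q,r)$ | $\nu_0$ | $\nu$ | Exceptional | Worst-case level |
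|---|---|---|---|---|
| (2, 2, 1) | 1 | 2 | yes | 0.15 |
| (3, 3, 2) | 1 | 3 | no | 0.21 |
| (4, 4, 2) | 4 | 8 | no | 0.26 |
| (4, 4, 3) | 1 | 4 | yes | 0.43 |
| (5, 5, 4) | 1 | 5 | no | 0.50 |
| (10, 4, 2) | 16 | 20 | no | 0.14 |
| (10, 10, 9) | 1 | 10 | no | 0.94 |

Statement (3) shows that the failure can occur while every lower rank is rejected overwhelmingly.

**Corollary 1.** *Consider model (1) with $1\le r<q$.*

*(a) Let $c$ be the chi-squared critical value at $r$. Over all $M$ of rank $r$ and all $\Lambda>0$, the supremum of the probability that the sequential chi-squared estimator exceeds $r$ is at least $\bar Q_\nu(c)$. It equals $\bar Q_\nu(c)$ if the problem is not exceptional.*

*(b) Suppose a test rejects when $T_r>c(T_0,\ldots,T_{r-1})$, where the nonnegative function $c$ does not depend on $\Lambda$ and has upper limit $c_\infty<\infty$ as $T_{r-1}\to\infty$. Then its worst-case level is at least $\bar Q_\nu(c_\infty)$.*

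The sequence $T_0,T_1,\ldots$ is the analogue of the scree plot for a general covariance. By part (b), a valid critical value read from its leading terms cannot return to the chi-squared value when those terms are large.

The covariances used to prove Theorem 1 are nearly singular. For a restricted class of covariances, (2) is only an upper bound. The next result shows that near singularity is not needed for the test to fail.

**Proposition 1.** *In the rectangular case let $q=p\to\infty$, $r=p-1$ and $M=\operatorname{diag}(9\sqrt p\,I_{p-1},0)$. Let*
$$E(Z_{ij}Z_{kl})=\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}+\tau'\delta_{ij}\delta_{kl},$$
*where $0<\tau<1$, $\tau^2p\to\infty$ and $\tau'\in\{0,\tau\}$. There is an absolute constant $c_0>0$ such that $\operatorname{pr}(T_r\ge c_0\tau^2p)\to1$. Since $\nu_0=1$, the chi-squared test at any fixed level rejects the true hypothesis with probability tending to one.*

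When $\tau'=0$ the eigenvalues of $\Lambda$ are $1\pm\tau$, so $\Lambda$ may even approach the identity in operator norm.

The case $\tau'=\tau$ is the limit experiment of a heteroskedastic regression with independent observations. The regressor is $U$ and the error is $\zeta\{\tau^{1/2}U+(1-\tau)^{1/2}U'\}$. Here $U$ and $U'$ are $N(0,I_p)$, $\zeta$ is a random sign, and all three are independent.

## 5 New method: a critical value from the variation of eigenvectors

The repair rests on the following principle.

> **Of the $rs$ degrees of freedom spent on the null vectors, put back a fraction determined by how much the eigenvectors vary, with the variation measured against the noise.**

- **Motions.** In the rectangular case, let $\mathcal A$ be the linear space of maps $a:\Delta\mapsto N_1\Delta+\Delta N_2$, where $N_1,N_2$ are square matrices. In the symmetric case require $N_2=N_1^{\mathsf T}$. The map $e^a:\Delta\mapsto e^{N_1}\Delta e^{N_2}$ moves the column space and the null space, and preserves rank. Put $\|a\|=\max_{|\Delta|=1}|a\Delta|$.

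- **Tangent space.** Let the columns of $U$ and $V$ span the left and right null spaces of $A$. Then $\mathcal AA=\{H\in\mathcal M:U^{\mathsf T}HV=0\}$. If $A$ has rank $r$, this is the tangent space of $\mathcal R_r$ at $A$, and its codimension is $\nu_0$. For smaller rank the codimension is larger.

- **Variation.** For $A$ of rank $r\ge1$, define
$$\eta(A)=\max_{H\in\mathcal AA,\ |H|=1}\ \min\{\|a\|:a\in\mathcal A,\ aA=H\}.$$
For smaller rank put $\eta(A)=\infty$. Thus $\eta(A)$ is the largest motion needed to follow a tangent perturbation of one standard error.

- **Critical value.** Fix $\alpha\in(0,1)$. For $0\le\kappa\le1$, let $c_\alpha(\kappa)$ be the upper $\alpha$ quantile of $\chi^2_{\nu_0}+\kappa\chi^2_{rs}$, the two terms being independent. It increases continuously from the chi-squared value $c_\alpha(0)$ to the projection value $t=c_\alpha(1)$.

Let $\tilde M$ be a measurable choice of minimizer in $T_r$. The *corrected test* rejects when
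$$T_r>c_\alpha(\hat\kappa),\qquad \hat\kappa=\min\{1,\ 4\sqrt t\,\eta(\tilde M)\}.\tag{4}$$
For $r=0$ we keep the chi-squared test, which is exact.

**Theorem 2.** *In model (1), let $1\le r<q$.*

*(a) For every $M\in\mathcal R_r$ and every $\Lambda>0$, test (4) rejects with probability at most $\alpha$. It rejects whenever the projection test does.*

*(b) For every $A\in\mathcal R_r$,*
$$1/\eta(\tilde M)\ge1/\eta(A)-2|Y-A|.$$
*In particular, fix $p,q,r$ and let $M$ and $\Lambda$ vary. If $M$ stays within a bounded distance of matrices $A\in\mathcal R_r$ with $\eta(A)\to0$, then $c_\alpha(\hat\kappa)\to c_\alpha(0)$ in probability.*

By part (a), the corrected sequential estimator satisfies $\operatorname{pr}(\hat d>d)\le\alpha$ for all $M$ and $\Lambda>0$. It requires no eigenvalue gap and no preliminary test.

To interpret $\eta$, let $A^+$ be the Moore–Penrose inverse and $P=AA^+$. In the rectangular case, one solution of $aA=H$ is
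$$N_1=(I-P)HA^+,\qquad N_2=A^+H.$$
These are the first-order perturbation formulas for the singular subspaces. For noise with independent $N(0,\sigma^2)$ entries they give $\eta(A)\le\sqrt2\,\sigma/\sigma_r(A)$, where $\sigma_r(A)$ is the $r$th singular value. This is the familiar ratio of noise to gap. In the symmetric case one may take $N_1=(I-P/2)HA^+$.

Write $a(H)$ for either of these linear solutions, and let $Z^*$ be the projection of a fresh copy of $Z$ onto $\mathcal AA$. Jensen's inequality gives
$$\eta(A)^2\le E\|a(Z^*)\|^2 .$$
The right side is a linearized parametric bootstrap of the eigenvector variation. Any upper bound for $\eta(\tilde M)$ may be used in (4) without affecting part (a).

The proof borrows conditioning on a sufficient statistic from Moreira (2003), and a split into two independent chi-squared variables from Kleibergen (2005). Data-dependent combinations of such variables appear in I. Andrews (2016). The closest precursor of Theorem 2 is the curvature bound of Andrews & Mikusheva (2016). Here $1/\eta$ turns out to be Lipschitz on all of $\mathcal R_r$, singular points included, so one evaluation at $\tilde M$ suffices. The constant 4 has not been optimized, and at moderate signal strength (4) may coincide with the projection test.

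## 6 Asymptotic theory of the corrected test

Fix $p$ and $q$. Let $\mathcal P_n$ be a class of distributions for the data. Each member has a target $M$ of rank $d$ and a covariance $\Lambda>0$. Compute $T_r$ and (4) from $Y=\sqrt n\hat M$ and an estimate $\hat\Lambda$, and let $\hat d$ be the corrected sequential estimator. We make two assumptions along every sequence $P_n\in\mathcal P_n$.

- **Asymptotic normality.** $\Lambda^{-1/2}\sqrt n(\hat M-M)\to N(0,I)$ in distribution.

- **Ratio consistency.** $\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}\to I$ in probability.

Both hold for the sample mean and sample covariance of independent copies of a random matrix $H$, provided $E|H-M|^3$ is uniformly bounded. This places no restriction on the singular values of $M$ or the condition number of $\Lambda$.

**Theorem 3.** *Under these two assumptions, the following hold.*

*(a) $\limsup_n\sup_{\mathcal P_n}\operatorname{pr}(\hat d>d)\le\alpha$.*

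*(b) Along any sequence with $d\ge1$ and $\sqrt n\min_{A\in\mathcal R_{d-1}}|M-A|\to\infty$, we have $\operatorname{pr}(\hat d<d)\to0$.*

*(c) Let $M=M_0+n^{-1/2}\Delta$, where $M_0$, $\Delta$ and $\Lambda$ are fixed and $M_0$ has rank $r$, with $1\le r<q$. Then the corrected test and the chi-squared test at $r$ agree with probability tending to one.*

Thus uniform control of overestimation costs no asymptotic local power at the points where the chi-squared test has its classical justification.

## 7 Proofs

For $V$ in the Grassmannian $\mathrm{Gr}(s,q)$ of $s$-dimensional subspaces of $\mathbb R^q$, put
$$L_V=\{A\in\mathcal M:Av=0\text{ for all }v\in V\}.$$
This subspace has codimension $\nu$ and depends continuously on $V$. The union of the $L_V$ is $\mathcal R_r$.

If $M\in\mathcal R_r$, choose $V_0$ with $M\in L_{V_0}$, and write
$$Y=y+x,\qquad y\in L_{V_0},\qquad x\in F:=L_{V_0}^{\perp}.\tag{5}$$
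Then $x$ is standard normal on the $\nu$-dimensional space $F$ and is independent of $y$. Since $y\in\mathcal R_r$, we have $T_r\le|x|^2$, which is the projection bound.

### 7.1 The upper bound in Theorem 1

**Lemma 1.** *A $\nu$-dimensional subspace $F\subset\mathcal M$ with $F\cap\mathcal R_r=\{0\}$ exists if and only if the problem is exceptional.*

In the rectangular case such subspaces are real analogues of the maximum rank distance codes of Delsarte (1978). The topological tools in the proof are classical.

*Proof.* We use two results of Adams (1962) and Adams, Lax & Phillips (1965). Consider linear spaces of real $m\times m$ matrices whose nonzero members are all invertible. Their largest dimension is $\rho(m)$. If the matrices must be symmetric, the largest dimension is $\rho(m/2)+1$ for even $m$ and $1$ for odd $m$.

Call a bilinear map $b:\mathbb R^p\times\mathbb R^q\to\mathbb R^p$ nonsingular if $b(u,v)=0$ forces $u=0$ or $v=0$. Considering the matrices $b(\cdot,v)$ shows that such a map exists exactly when $q\le\rho(p)$.

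*Rectangular case, $r=q-1$.* Here $\dim F=p$. The condition on $F$ says that $(A,v)\mapsto Av$ is nonsingular on $F\times\mathbb R^q$. Conversely, a nonsingular $b$ gives $F=\{b(u,\cdot):u\in\mathbb R^p\}$.

*Rectangular case, $r=1$.* Here $F$ is the kernel of a linear surjection $\ell:\mathcal M\to\mathbb R^p$. The condition says that $(u,v)\mapsto\ell(uv^{\mathsf T})$ is nonsingular. Every nonsingular $b$ arises from such a surjection.

*Rectangular case, $r,s\ge2$.* Suppose $F$ exists. For every $V$, restriction to $V$ is an injective map $F\to\operatorname{Hom}(V,\mathbb R^p)$, and it is bijective by dimension. Hence the sum of $p$ copies of the tautological bundle over $\mathrm{Gr}(s,q)$ is trivial.

Since $q\ge s+2$, we can pull this bundle back along $V'\mapsto V'\oplus\mathbb R^{s-2}$, where $V'$ ranges over the oriented planes in $\mathbb R^4$. These planes form the smooth quadric surface in $\mathbb{CP}^3$, which is diffeomorphic to $S^2\times S^2$. Its tautological plane bundle is the real bundle underlying $\mathcal O(-1)$. The Euler class $e$ of this bundle satisfies $e^2\ne0$, because the quadric has degree 2.

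The first Pontryagin class of an oriented plane bundle is $e^2$, and this class is additive over direct sums when the cohomology has no torsion (Milnor & Stasheff, 1974, §15). The pulled-back bundle therefore has first Pontryagin class $pe^2\neq0$. This contradicts triviality.

*Symmetric case.* Here $F$ has codimension $r(r+1)/2$. For $r=1$, take the matrices of trace zero. For $r\ge2$, put $m=r+1$. The members of $F$ supported on the leading $m\times m$ block form a space of dimension at least
$$m(m+1)/2-r(r+1)/2=m.$$
All its nonzero blocks would be invertible. This is impossible, since such a space has dimension at most $m/2+1<m$. ∎

**Lemma 2.** *In (5), suppose that $F\cap\mathcal R_r\ne\{0\}$. Then, for every $y\in L_{V_0}$, the closed set*
$$C_y=\{w\in F:y+w\in\mathcal R_r\}$$
*contains a point of each norm in $[0,\infty)$.*

*Proof.* The set $\mathcal U=\{V:F\cap L_V=\{0\}\}$ is open and contains $V_0$. By hypothesis it is not the whole Grassmannian. For $V\in\mathcal U$, the subspaces $F$ and $L_V$ are complementary. So there is a unique $w(V)\in F$ with $y+w(V)\in L_V$. This point lies in $C_y$, depends continuously on $V$, and satisfies $w(V_0)=0$.

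The Grassmannian is path connected. Stopping a path at its first exit from $\mathcal U$ gives a path $V_u$, $0\le u\le1$, that starts at $V_0$, lies in $\mathcal U$ for $u<1$, and has $V_1\notin\mathcal U$. If $|w(V_u)|$ is unbounded on $[0,1)$, the intermediate value theorem finishes the proof.

Otherwise $w(V_u)$ has a limit point $w_*$ as $u\uparrow1$, and $y+w_*\in L_{V_1}$. All norms below $|w_*|$ occur along the path. Choose a nonzero $f\in F\cap L_{V_1}$. The line $w_*+\mathbb Rf$ lies in $C_y$ and supplies all the remaining norms. ∎

**Lemma 3.** *Let $x$ be standard normal in $\mathbb R^\nu$, and let the closed set $C$ contain a point of each norm in $[0,\infty)$. Then*
$$\operatorname{pr}\{\operatorname{dist}^2(x,C)>c\}\le\bar Q_\nu(c),$$
*with equality when $C$ is a half-line from the origin.*

*Proof.* The squared distance to the half-line $\mathbb R_+e_1$ is
$$\min(x_1,0)^2+x_2^2+\cdots+x_\nu^2,$$
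whose upper tail is $\bar Q_\nu$.

For general $C$, condition on $|x|=R$. If $R^2\le c$, then $x$ is within $\sqrt c$ of both sets, since both contain 0.

If $R^2>c$, put $b=(R^2-c)^{1/2}$. Then $x$ is within $\sqrt c$ of the half-line exactly when $x_1\ge b$. This is equivalent to $|x-be_1|^2\le c$. The set $C$ contains a point $w$ of norm $b$, and by rotational invariance the event $|x-w|^2\le c$ has the same conditional probability. ∎

The projection bound gives the upper bound in (2) for exceptional problems. For any other problem, Lemma 1 shows that the space $F$ in (5) meets $\mathcal R_r$ nontrivially, whatever $\Lambda$ is. We have $T_r\le\operatorname{dist}^2(x,C_y)$. Applying Lemmas 2 and 3 conditionally on $y$ gives $\operatorname{pr}(T_r>c)\le\bar Q_\nu(c)$.

### 7.2 The lower bound in Theorem 1, and Corollary 1

We first show that the noise may be concentrated on a subspace.

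**Lemma 4.** *Let $\mathcal M=F_0\oplus F_1$, with any inner products on the two summands. Let $x$ and $x'$ be independent standard normal vectors in $F_0$ and $F_1$. Put $Y=M+x+\epsilon x'$, and compute $T_k$ using the covariance of $Y$. Then, for every realization,*
$$\liminf_{\epsilon\downarrow0}T_k\ge\operatorname{dist}^2\big(x,\{w\in F_0:M+w\in\mathcal R_k\}\big),$$
*where the distance to the empty set is infinite.*

*Proof.* Write a minimizer as $M+w_\epsilon+w'_\epsilon$, with $w_\epsilon\in F_0$ and $w'_\epsilon\in F_1$. In the norms of the two summands,
$$T_k=|x-w_\epsilon|^2+|x'-w'_\epsilon/\epsilon|^2 .$$
Along a sequence on which $T_k$ has a finite limit, $w'_\epsilon\to0$, and a subsequence of $w_\epsilon$ converges to some $w$. Since $\mathcal R_k$ is closed, $M+w\in\mathcal R_k$. The limit of $T_k$ is at least $|x-w|^2$. ∎

In an exceptional problem, take $M=0$ and take $F_0$ from Lemma 1. Lemma 4 gives $\liminf T_r\ge|x|^2$. Fatou's lemma then gives the lower bound $Q_\nu(c)$.

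It remains to prove (3), which also gives the lower bound in all other problems. Let $\iota$ be the $(p-r)\times s$ matrix consisting of $I_s$ with rows of zeros below it. It exists because $p\ge q$. Take
$$M=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad
F_0=\left\{\begin{pmatrix}0&B\\ \iota B^{\mathsf T}&D\end{pmatrix}\right\}.$$
Here $B$ is any $r\times s$ matrix and $D$ is any $(p-r)\times s$ matrix. In the symmetric case $\iota=I_s$ and $D$ is required to be symmetric. In both cases $\dim F_0=\nu$.

Every matrix in $M+F_0$ has rank at least $r$. By the Schur complement formula, its rank equals $r$ exactly when
$$D=\iota B^{\mathsf T}B.\tag{6}$$

Use the linear coordinates
$$h=\operatorname{tr}(\iota^{\mathsf T}D),\qquad g=(B,\ D-h\iota/s)$$
on $F_0$. The coordinate $g$ ranges over a space of dimension $\nu-1$, which we equip with the Frobenius norm $\|\cdot\|_{\mathrm F}$. Under (6), $h=\|B\|_{\mathrm F}^2$ and $\|D\|_{\mathrm F}\le h$. Hence
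$$h\ge0,\qquad\|g\|_{\mathrm F}^2\le h+h^2 .$$

For $\delta>0$, put $u=h/\delta$ and give $F_0$ the squared norm $u^2+\|g\|_{\mathrm F}^2$. In the coordinates $(u,g)$, the set $C_\delta$ defined by (6) contains 0 and satisfies
$$C_\delta\subset\{(u,g):u\ge0,\ \|g\|_{\mathrm F}^2\le\delta u+\delta^2u^2\}.$$

Fix $x$ in these coordinates. Its nearest points in $C_\delta$ have norm at most $2|x|$. As $\delta\downarrow0$, all their limit points lie on the half-line $C_0=\{u\ge0,\ g=0\}$. Therefore
$$\liminf_{\delta\downarrow0}\operatorname{dist}(x,C_\delta)\ge\operatorname{dist}(x,C_0).$$
Lemmas 3 and 4, with two applications of Fatou's lemma, give
$$\liminf_{\delta\downarrow0}\ \liminf_{\epsilon\downarrow0}\ \operatorname{pr}(T_r>c)\ge\bar Q_\nu(c).$$
For each $\delta$, Lemma 4 also gives $T_{r-1}\to\infty$ as $\epsilon\downarrow0$, because $M+F_0$ does not meet $\mathcal R_{r-1}$. A diagonal sequence now yields (3). This proves Theorem 1. ∎

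For Corollary 1, note that $T_0\ge\cdots\ge T_{r-1}$. Along the sequence in (3), every rank below $r$ is therefore rejected with probability tending to one. This gives the lower bound in (a). The upper bound follows from (2), since overestimation requires rejection at $r$. For (b), apply (3) with a constant $c>c_\infty$ and let $c\downarrow c_\infty$. ∎

### 7.3 Proof of Proposition 1

Let $G$ have independent standard normal entries, and let $\xi$ be an independent standard normal variable. We may write
$$Z=\sqrt{1+\tau}\,\frac{G+G^{\mathsf T}}2+\sqrt{1-\tau}\,\frac{G-G^{\mathsf T}}2+\sqrt{\tau'}\,\xi I .$$
Thus $\|Z\|_{\rm op}\le\sqrt2\|G\|_{\rm op}+|\xi|$. Since $\|G\|_{\rm op}/\sqrt p\to2$ in probability, $\|Z\|_{\rm op}\le3\sqrt p$ with probability tending to one.

Partition $Z$ after its first $p-1$ rows and columns, and put $R=(9\sqrt p\,I+Z_{11})^{-1}$. If $\|Z_{11}\|_{\rm op}\le3\sqrt p$, the Neumann series gives $\|9\sqrt p\,R-I\|_{\rm op}\le1/2$. Consequently
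$$\|R\|_{\rm op}\le\frac1{6\sqrt p},\qquad\operatorname{tr}R\ge\frac{p-1}{18\sqrt p}.$$

The pair $(Z_{12},Z_{21})$ is independent of $Z_{11}$. Given such a $Z_{11}$, the variable $Z_{21}RZ_{12}$ has mean $\tau\operatorname{tr}R$ and variance at most $2\|R\|_{\mathrm F}^2\le1$. So the Schur complement $f=Z_{22}-Z_{21}RZ_{12}$ equals $-\tau\operatorname{tr}R+O_P(1)$. Since $\tau\sqrt p\to\infty$, we have $|f|\ge\tau\sqrt p/20$ with probability tending to one.

When $\|Z\|_{\rm op}\le3\sqrt p$, the vectors $RZ_{12}$ and $Z_{21}R$ have Euclidean norm at most $1/2$. Block inversion then gives
$$\|Y^{-1}\|_{\rm op}\le\|R\|_{\rm op}+\frac5{4|f|}\le\frac{26}{\tau\sqrt p}.$$

Finally, $\operatorname{var}(u^{\mathsf T}Zv)\le3$ for Euclidean unit vectors $u$ and $v$. By the Cauchy–Schwarz inequality, $\|\Delta\|_{\rm op}\le\sqrt3\,|\Delta|$ for every $\Delta$. Every singular matrix is at operator distance at least $1/\|Y^{-1}\|_{\rm op}$ from $Y$. Hence $T_r\ge\tau^2p/(3\cdot26^2)$ with probability tending to one. ∎

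### 7.4 Proof of Theorem 2

Put $\gamma(A)=1/\eta(A)$, with $1/\infty=0$.

**Lemma 5.** *For all $A,A'\in\mathcal R_r$, we have $|\gamma(A)-\gamma(A')|\le|A-A'|$.*

*Proof.* Put $\delta=|A-A'|$. By symmetry it suffices to show that $\gamma(A')\ge\gamma(A)-\delta$. We may assume $\gamma(A)>\delta$, so that $A$ has rank $r$.

Define $h_A(H)=\max_{\|a\|\le1}\langle H,aA\rangle$. This is the support function of the convex set $\{aA:\|a\|\le1\}$. By definition, $\gamma(A)$ is the radius of the largest ball in $\mathcal AA$, centred at 0, that this set contains. Hence
$$\gamma(A)=\min\{h_A(H):H\in\mathcal AA,\ |H|=1\}.\tag{7}$$
Also $|h_A(H)-h_{A'}(H)|\le\delta|H|$.

Let $\Pi$ be the orthogonal projection onto $\mathcal AA'$. For $H\in\mathcal AA$,
$$h_{A'}(\Pi H)=h_{A'}(H)\ge\{\gamma(A)-\delta\}|H|\ge\{\gamma(A)-\delta\}|\Pi H| .$$
The first inequality shows that $\Pi$ is injective on $\mathcal AA$. Comparing dimensions, $A'$ must have rank $r$, and $\Pi$ maps $\mathcal AA$ onto $\mathcal AA'$. The claim follows from (7) applied to $A'$. ∎

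Return to (5). If $y$ has rank $r$, then $L_{V_0}\subset\mathcal Ay$. So $F$ is the orthogonal sum of $(\mathcal Ay)^\perp$ and $F\cap\mathcal Ay$, which have dimensions $\nu_0$ and $rs$. Split $x=x_J+x_K$ accordingly. If $y$ has smaller rank, use any fixed orthogonal splitting of $F$ with these dimensions. Put
$$J=|x_J|^2,\qquad K=|x_K|^2,\qquad\kappa=\min\{1,\tfrac32\sqrt t\,\eta(y)\}>0 .$$
Given $y$, the number $\kappa$ is fixed, while $J$ and $K$ are independent $\chi^2_{\nu_0}$ and $\chi^2_{rs}$ variables. Therefore
$$\operatorname{pr}\{J+\kappa K\le c_\alpha(\kappa)\}=1-\alpha.\tag{8}$$

**Lemma 6.** *If $J+\kappa K\le t$, then $T_r\le J+\kappa K$, and every $A\in\mathcal R_r$ satisfies*
$$\gamma(A)\le\frac{5\sqrt t}{2\kappa}+|Y-A|.\tag{9}$$

*Proof.* We have $|Y-y|^2=J+K\le t/\kappa\le t/\kappa^2$ and $\gamma(y)\le3\sqrt t/(2\kappa)$. Lemma 5 then gives (9).

If $\kappa=1$, the bound on $T_r$ is the projection bound. Suppose $\kappa<1$, so that $y$ has rank $r$ and $\eta(y)=2\kappa/(3\sqrt t)$. Choose $a\in\mathcal A$ with
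$$ay=x_K,\qquad\|a\|\le\eta(y)\sqrt K\le\tfrac23\sqrt\kappa<1 .$$
The matrix $e^ay$ has rank $r$. Since $\sum_{k\ge2}1/k!<3/4$,
$$|e^ay-y-x_K|\le\sum_{k\ge2}\frac{\|a\|^{k-1}}{k!}\sqrt K\le\frac34\eta(y)K=\frac{\kappa K}{2\sqrt t}.$$
Put $u=\kappa K$, so that $J\le t-u$. Then
$$T_r\le|Y-e^ay|^2\le\Big(\sqrt J+\frac u{2\sqrt t}\Big)^2\le J+u\Big(\sqrt{1-u/t}+\frac u{4t}\Big)\le J+u,$$
where the last step uses $\sqrt{1-z}\le1-z/2$. ∎

On the event in (8), Lemma 6 gives $T_r\le c_\alpha(\kappa)\le t$. Applying (9) to $\tilde M$ gives $\gamma(\tilde M)\le7\sqrt t/(2\kappa)$, and hence $\hat\kappa\ge\kappa$. So $T_r\le c_\alpha(\hat\kappa)$ on an event of probability $1-\alpha$. Since $c_\alpha(\hat\kappa)\le t$ always, part (a) follows.

For part (b), use Lemma 5 and
$$|\tilde M-A|\le|\tilde M-Y|+|Y-A|\le2|Y-A|.$$
The last assertion follows because $|Y-M|^2$ has the $\chi^2_{\dim\mathcal M}$ law for every $\Lambda$. ∎

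### 7.5 Proof of Theorem 3

Fix a sequence $P_n\in\mathcal P_n$. By Strassen's coupling theorem, on enlarged probability spaces there are matrices $Y^\circ\sim N(\sqrt nM,\Lambda)$ with $|Y-Y^\circ|=o_P(1)$.

By ratio consistency, the norms defined by $\hat\Lambda$ and $\Lambda$ agree up to a factor $1+o_P(1)$, uniformly on $\mathcal M$. The same is then true of the operator norms on $\mathcal A$, and therefore of the two versions of $\eta$, uniformly on $\mathcal R_r$. Below, $|\cdot|$ and $\gamma$ refer to $\Lambda$.

(a) Passing to a subsequence, we may assume that $d$ is constant. The cases $d=0$ and $d=q$ are immediate, so take $r=d$ with $1\le r<q$. Define $J$, $K$ and $\kappa$ from $Y^\circ$ as in Section 7.4, keeping $t=c_\alpha(1)$.

Fix $\alpha'\in(\alpha,1)$. The event $\mathcal E=\{J+\kappa K\le c_{\alpha'}(\kappa)\}$ has probability $1-\alpha'$. By continuity,
$$\delta=\min_{0\le k\le1}\{c_\alpha(k)-c_{\alpha'}(k)\}>0.$$
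The distance to $\mathcal R_r$ is a 1-Lipschitz function. So on $\mathcal E$, Lemma 6 applied to $Y^\circ$ gives
$$T_r\le c_\alpha(\kappa)-\delta+o_P(1),\qquad|Y^\circ-\tilde M|\le\sqrt t+o_P(1).$$
By (9), $\kappa\gamma(\tilde M)\le\frac72\sqrt t+o_P(1)$ on $\mathcal E$. Since $7/2<4$, both $\hat\kappa\ge\kappa$ and $T_r\le c_\alpha(\hat\kappa)$ hold on $\mathcal E$, apart from an event of vanishing probability. Hence $\limsup\operatorname{pr}(\hat d>d)\le\alpha'$. Now let $\alpha'\downarrow\alpha$. The sequence $P_n$ was arbitrary, so the bound is uniform.

(b) For $r<d$, the distance from $Y$ to $\mathcal R_r$ is at least
$$\sqrt n\min_{A\in\mathcal R_{d-1}}|M-A|-O_P(1).$$
So $T_r\to\infty$ in probability, while the critical values stay bounded.

(c) The definition of $\eta$ gives $\eta(\sqrt nM_0)=\eta(M_0)/\sqrt n$. Also $|Y-\sqrt nM_0|=O_P(1)$. The deterministic inequality in Theorem 2(b), applied with $\hat\Lambda$, shows that $\hat\kappa=O_P(n^{-1/2})$. Thus $c_\alpha(\hat\kappa)\to c_\alpha(0)$ in probability.

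Near $M_0$, the set $\mathcal R_r$ is a smooth manifold of codimension $\nu_0$. Hence $T_r$ converges in distribution to the squared distance from $\Delta+Z$ to the tangent space $\mathcal AM_0$. This is a noncentral $\chi^2_{\nu_0}$ law, which is continuous. The probability that $T_r$ falls between the two critical values therefore tends to zero. ∎
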